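\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{enumitem}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Exact Inpainting Does Not Transfer Between Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The usual response to the hardness of conditioning an autoregressive model is to train further models: one that reads backward, one that fills in the middle, or one that generates in many orders. We determine what this achieves. Suppose that exact marginals and exact conditional samples are available for an arbitrary family of masks, and that another mask is requested. For binary sequences and arbitrary contexts, the request costs $\Theta(2^{d^+})$ calls, where $d^+$ is the least number of positions that must be added to the mask to reach the family. For contexts drawn from the model, it costs $2^{\Theta(d)}$ calls up to a factor $O(n)$, where $d$ is a two-sided distance to the family. Using only the nearest available mask is therefore essentially optimal. The bounds are unconditional for black-box access, and exponential bounds persist for succinct models under standard assumptions. We also show that easy and hard masks obey essentially no law besides enumeration: a single model over six tokens realizes any efficiently recognizable pattern in which hard masks are not tiny and do not lie just below easy ones. In particular, forward and backward models do not suffice to fill one gap, filling $g$ gaps does not suffice to fill $g+1$, and exactness in all but an exponentially small fraction of orders does not suffice to fill a contiguous passage.
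\end{abstract}

\section{Introduction}

A user who edits a text or a score keeps some positions and asks a model to regenerate the others. The kept positions form a \emph{mask}. A left-to-right model answers such a request exactly when the mask is a prefix. Pachet and Roy \cite{pachet-roy} showed that one prescribed terminal token already makes normalization \#P-hard, and they described the resulting distortion of practical generators as a hidden bias. They also observed that working systems get around the obstacle by changing the model. These systems are trained with future constraints \cite{hadjeres-nielsen}, trained to fill blanks \cite{donahue,bavarian}, or built on repeated local resampling \cite{deepbach}. Any-order models go further and are trained on randomly chosen masks \cite{uria}.

This raises the question of how much the additional training achieves. Suppose that it succeeds perfectly, so that the system is exact on the masks it was trained for. Users will still ask for other masks, and one may hope to serve them by combining what is available. A forward and a backward model might jointly fill a gap. A model that fills one gap might be applied alternately to two. A model that is exact on nearly every mask might be steered toward the few that remain. Hardness for a single causal model does not decide these questions, because in its hard instances the additional models need not exist.

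We answer the question for every family of masks. Two elementary operations turn one mask into another: a given position can be freed by enumerating its values, and a free position can be imposed by rejection. We prove that nothing is substantially better than applying these operations to the nearest available mask. For arbitrary contexts the cost of doing so is optimal up to a constant factor. For typical contexts it is optimal up to a polynomial factor when the family has polynomial size, and up to a factor two in the exponent in general. Below these costs the bias is almost total: the output law is nearly disjoint from the true conditional law.

The obstacle remains when the models can be inspected. We construct succinct binary models that are exactly tractable on \emph{every} mask outside a prescribed neighborhood of the requested one, while the requested mask is NP-hard on some contexts or cryptographically hard on typical ones. We then show that one model can be easy on any prescribed family and hard on any other efficiently recognizable family, provided that the hard masks are not tiny and are not within reach of enumeration. Pachet and Roy place the tractability boundary at the existence of a bounded-state recursion. Beyond bounded-state models, our result shows that the boundary can have essentially any shape.

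It is known that one order can be much easier than another. Lin et al.\ \cite{lin} separate efficient scoring from efficient left-to-right prediction. Gupta et al.\ \cite{gupta} use one-way functions to make inpainting hard for diffusion models. Closest to this paper, Kim et al.\ \cite{kim} exhibit hard masking problems for distributions with an easy order, and Arnon et al.\ \cite{arnon} separate left-to-right, right-to-left and insertional samplers. The basic example in this line of work is a pair $(f(a),a)$ with $f$ one-way. Broadrick et al.\ \cite{broadrick} separate marginals on all masks from stronger queries such as Hamming-weight constraints. These works compare particular orders or particular classes of queries. Here the available family is arbitrary, possibly exponentially large, and the cost is determined as a function of it.

Our constructions also start from $(f(a),a)$. They protect its two halves with classical tools: coset coding and secret sharing \cite{ozarow-wyner,shamir}, codes that are list-decodable from erasures \cite{guruswami}, and exact counting for quadratic equations \cite{ehrenfeucht-karpinski}.

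\section{Setup}

Let $P$ be a distribution on $\Sigma^n$, with $|\Sigma|=q$. Appending $\mathtt{eos}$ gives complete sequences in the sense of \cite{pachet-roy}. A \emph{mask} is a set $A\subseteq[n]$ of given positions, $A^c$ is its complement, and a \emph{context} is an assignment $u\in\Sigma^A$. To \emph{inpaint} is to sample from $P(\cdot\mid x_A=u)$. An assignment of $A^c$ is a \emph{feasible completion} if it has positive conditional probability. A \emph{typical} context is one drawn from the marginal of $P$ on $A$.

\begin{definition}[Conditioner]
A conditioner for $P$ on a family $\cF$ of masks answers two kinds of calls, for $A\in\cF$ and $u\in\Sigma^A$:
\begin{enumerate}[label=(\roman*)]
\item it returns the exact marginal $P(x_A=u)$;
\item it returns a fresh exact sample from $P(\cdot\mid x_A=u)$, or a failure symbol if the marginal is zero.
\end{enumerate}
The model $P$ is tractable on $\cF$ if it has a conditioner with a description of polynomial size that runs in expected polynomial time.
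\end{definition}

We always assume that $\emptyset,[n]\in\cF$, so sequences can be generated and scored. The \emph{prefixes} of an order on $[n]$ are its initial segments. Tractability on these prefixes is equivalent to having a succinct autoregressive model in that order. Thus the setting of \cite{pachet-roy} is the family of left-to-right prefixes.

\begin{definition}[Distance to a family]
For masks $A$ and $B$, let $\dist(A,B)=\max(|A\setminus B|,|B\setminus A|)$. Define
\[
d^+(B,\cF)=\min\{|A\setminus B| : B\subseteq A\in\cF\},
\qquad
d(B,\cF)=\min_{A\in\cF}\dist(A,B).
\]
\end{definition}

We write $d^+$ and $d$ when $B$ and $\cF$ are clear. Since $\emptyset,[n]\in\cF$, we have $d\le d^+\le|B^c|$ and $d\le|B|$.

A \emph{generator} is any randomized procedure that maps a context $u$ to a completion. If its output law is $Q_u$ and the true conditional law is $\pi_u$, its \emph{overlap} is
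\[
\sum_z\min\bigl(Q_u(z),\pi_u(z)\bigr),
\]
that is, one minus the total variation distance. Its \emph{average overlap} is the expectation of this quantity over a typical context. A generator with overlap $\omega$ gives probability at least $\omega-\eta$ to every set of $\pi_u$-measure at least $1-\eta$.

\section{Transfer by enumeration and rejection}

\begin{theorem}\label{thm:upper}
Given a conditioner on $\cF$, one can inpaint exactly at any mask $B$
\begin{enumerate}[label=(\roman*)]
\item with $q^{d^+}+1$ calls, for every context of positive probability;
\item with at most $2q^{d}$ calls in expectation, for a typical context.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $A\in\cF$ and a context $u$ at $B$. Let $c$ and $v$ be its restrictions to $A\cap B$ and $B\setminus A$. Request the marginal of $(c,z)$ at $A$ for every $z\in\Sigma^{A\setminus B}$. Drawing $z$ in proportion to these numbers and then calling the sampler gives an exact sample from $P(\cdot\mid x_{A\cap B}=c)$. If $B\subseteq A$, this proves (i).

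In general, repeat the last step until the sample agrees with $v$. Averaged over a typical context, the expected number of trials is
\[
\sum_{c}P(c)\sum_{v:\,P(v\mid c)>0}\frac{P(v\mid c)}{P(v\mid c)}\le q^{|B\setminus A|}.
\]
The total cost is at most $q^{|A\setminus B|}+q^{|B\setminus A|}$, which proves (ii).
\end{proof}

\section{Two-code models}

Most of our hard models have the following form. Fix a mask $B$, a function $f:\F_2^k\to\F_2^\kappa$, a matrix $G\in\F_2^{B^c\times k}$ of rank $k$, and a matrix $H\in\F_2^{\kappa\times B}$ of rank $\kappa$. The \emph{two-code model} $P_f$ draws $a\in\F_2^k$ uniformly, sets $x_{B^c}=Ga$, and draws $x_B$ uniformly among the solutions of
\[
Hx_B=f(a).
\]
A context $u$ at $B$ reveals $f(a)=Hu$ and nothing else about $a$. Its completions are the vectors $Ga'$ with $a'$ uniform in $f^{-1}(Hu)$. Inpainting at $B$ is therefore the same as sampling a preimage under $f$.

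The matrices will be chosen so that any distant mask either nearly determines $a$ or reveals almost nothing about $f(a)$. For a mask $A$ and a context $u$ at $A$, put
\[
U=\{a: Ga\text{ agrees with }u\text{ on }A\setminus B\},
\qquad
V=\{Hy: y\in\F_2^B\text{ agrees with }u\text{ on }A\cap B\}.
\]
The set $U$ is empty or an affine space of dimension $\sigma$, and $V$ is an affine space of codimension $\rho$, where
\[
\sigma=k-\rank G_{A\setminus B},\qquad \rho=\kappa-\rank H_{B\setminus A}.
\]
Subscripts select rows of $G$ and columns of $H$.

\begin{lemma}\label{lem:calls}
A call to $P_f$ at $A$ can be answered
\begin{enumerate}[label=(\roman*)]
\item in polynomial time with at most one evaluation of $f$, if $\rho=0$;
\item in time $2^{\sigma}\mathrm{poly}(n)$ with at most $2^\sigma$ evaluations of $f$;
\item in time $2^{\rho}\mathrm{poly}(n)$, if $f$ is given by polynomials of degree at most two.
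\end{enumerate}
\end{lemma}

\begin{proof}
The system $Hy=s$ has $2^{|B|-\kappa}$ solutions. Among them, $2^{|B\setminus A|-\kappa+\rho}$ agree with $u$ on $A\cap B$ if $s\in V$, and none do otherwise. Hence
\begin{equation}\label{eq:marginal}
P_f(x_A=u)=2^{\rho-k-|A\cap B|}\;\bigl|\{a\in U: f(a)\in V\}\bigr|.
\end{equation}
Given the context, $a$ is uniform in the set counted in \eqref{eq:marginal}, and the rest of $x_B$ is a uniform solution of a linear system. It suffices to count and sample that set.

If $\rho=0$, the set is $U$, which proves (i). Enumerating $U$ proves (ii). For (iii), write $V=\{s:\Lambda s=v\}$, where $\Lambda$ has $\rho$ rows. The count equals
\[
2^{-\rho}\sum_{\lambda\in\F_2^\rho}\ \sum_{a\in U}(-1)^{\lambda\cdot(\Lambda f(a)+v)}.
\]
After parametrizing $U$, each inner sum has the form $\sum_b(-1)^{p(b)}$ with $\deg p\le2$. Such a sum is computable in polynomial time \cite{ehrenfeucht-karpinski}: write $p=b_1\ell+p'$, where $\ell$ is affine and neither $\ell$ nor $p'$ involves $b_1$. Summing over $b_1$ gives a factor two and the constraint $\ell=0$, which is eliminated by substitution. The same computation applies to affine subspaces of $U$, so $a$ can be sampled one coordinate at a time.
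\end{proof}

For a small family, the matrices can be chosen so that one of the two defects vanishes.

\begin{lemma}\label{lem:small}
If $1\le k=\kappa\le d(B,\cF)-\log_2|\cF|$, there are matrices $G,H$ of rank $k$ such that $\sigma=0$ or $\rho=0$ for every $A\in\cF$.
\end{lemma}

\begin{proof}
Choose $G$ and $H$ uniformly. For each $A\in\cF$, one of $A\setminus B$ and $B\setminus A$ has at least $d$ elements. The corresponding submatrix has rank below $k$ with probability at most $(2^k-1)2^{-d}<1/|\cF|$. So some choice works for all $A$. The masks $[n]$ and $\emptyset$ give the ranks of $G$ and $H$.
\end{proof}

Over the binary field this cannot be arranged for all distant masks at once. A logarithmic defect is achievable, however, and Lemma~\ref{lem:calls} can absorb it. The following is a standard random-coding bound for erasures; see \cite{guruswami}.

\begin{lemma}\label{lem:spread}
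Let $0<\gamma\le1$, $k\ge2/\gamma$, $D=\lceil(1+\gamma)k\rceil$ and $r=\lceil4\gamma^{-1}\log_2n\rceil$. If $D\le m\le n$, then with probability at least $2/3$ a uniform matrix in $\F_2^{m\times k}$ has rank $k$ and every $D$ of its rows have rank greater than $k-r$.
\end{lemma}

\begin{proof}
The rank is below $k$ with probability at most $2^{k-m}\le1/4$. If $D$ given rows have rank at most $k-r$, they all vanish on some subspace of dimension $r$. There are at most $2^{kr}$ such subspaces, so this has probability at most $2^{-r(D-k)}$. Since $D-k\ge\gamma D/2$, this is at most $n^{-2D}$. A union bound over the at most $n^D$ sets of rows gives $n^{-D}\le1/16$.
\end{proof}

We call such a matrix \emph{$\gamma$-spread}. For fixed $\gamma$, the number $2^r$ is polynomial in $n$.

\section{Lower bounds on the number of calls}

In this section the generator knows $B$ and $\cF$, has unlimited computing time, and accesses $P$ only through a conditioner on $\cF$. Its calls may be adaptive and may use any contexts.

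\begin{theorem}\label{thm:query-arbitrary}
For every $\cF$, every $B$, and every generator making at most $T$ calls, there are a binary model and a context at $B$ of positive probability on which the overlap is at most $(T+1)2^{-d^+}$.
\end{theorem}

\begin{proof}
We may assume $d^+\ge1$, so that $B\ne\emptyset$. For $z\in\F_2^{B^c}$, let $P_z$ draw $x_{B^c}$ uniformly and then draw $x_B$ uniformly with odd parity if $x_{B^c}=z$, and with even parity otherwise. Let $P_*$ always use even parity. Under $P_z$, an odd context has $z$ as its only feasible completion.

Choose $z$ uniformly, and run the generator on a fixed odd context against $P_z$ and $P_*$ with the same coins. If $B\not\subseteq A$, then $x_A$ is uniform under both models. The two samplers can draw the same $x_{B^c}$, and their outputs agree unless it equals $z$. If $B\subseteq A$, the answers agree unless the queried context matches $z$ on $A\setminus B$.

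The run against $P_*$ is independent of $z$. Each of its calls therefore produces one of these exceptions with probability at most $2^{-d^+}$, and its output equals $z$ with probability at most $2^{-d^+}$.
\end{proof}

The context in this proof is rare. The next theorem concerns contexts produced by the model itself.

\begin{theorem}\label{thm:query-typical}
For every $\cF$, every $B$, and every generator making at most $T$ calls, there is a binary model on which the average overlap at $B$ is at most
\[
\min\Bigl\{\,2|\cF|\,(T+1)\,2^{-d},\ \ 5\sqrt{n(T+1)}\;2^{-d/4}\Bigr\}.
\]
\end{theorem}

\begin{proof}
For the first bound, let $k=d-\lceil\log_2|\cF|\rceil$. The bound is trivial if $k<1$. Otherwise use the matrices of Lemma~\ref{lem:small} and a uniformly random permutation $f$ of $\F_2^k$. By Lemma~\ref{lem:calls}, each call can be simulated with one evaluation of $f$. A typical context is uniform and independent of $f$, and its unique feasible completion reveals $f^{-1}(Hu)$. With $T$ evaluations, a random permutation is inverted with probability at most $(T+1)2^{-k}\le2|\cF|(T+1)2^{-d}$.

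For the second bound, the generator could learn a fixed code and then select masks on which that code is defective. We therefore give every completion its own code. Let $k=\lfloor d/2\rfloor$, and assume $k\ge1$. For $j\in[2^k]$, choose independently and uniformly
\[
z_j\in\F_2^{B^c},\qquad y_j\in\F_2^B,\qquad H_j\in\F_2^{k\times B}.
\]
The model $P$ draws $j$ uniformly, sets $x_{B^c}=z_j$, and draws $x_B$ uniformly in the coset $C_j=y_j+\ker H_j$.

Say that a call $(A,v)$ \emph{exposes} $j$ if $z_j$ agrees with $v$ on $A\setminus B$ and the columns of $H_j$ in $B\setminus A$ have rank below $k$. An index that is not exposed contributes either $0$ or $2^{-k-|A\cap B|}$ to the marginal, and this contribution does not depend on $y_j$.

For $A\in\cF$, one of $A\setminus B$ and $B\setminus A$ has at least $d$ elements. A given call thus exposes the indices independently, each with probability at most $2^{k-d}\le2^{-k}$. It exposes $3n$ or more with probability at most $1/(3n)!\le6^{-n}$. There are at most $3^n$ pairs $(A,v)$. Except with probability $2^{-n}$, all of them expose fewer than $3n$ indices.

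Take $J$ uniform in $[2^k]$ and let the requested context be $u=y_J$. Given the triples $(z_j,H_j,C_j)$, the pair $(u,z_J)$ has law $P$, so $u$ is typical. Let $P'$ be obtained by replacing $y_J$ with a fresh uniform vector. Then $J$ is independent of $u$ and the data defining $P'$, taken together.

Run the generator on $u$ against $P$ and $P'$ with the same coins, implementing each sampling call by first drawing an index from its conditional law. The runs agree until a call exposes $J$ or draws $J$. Outside the exceptional event above, each call in the run against $P'$ exposes or draws at most $3n$ indices. Its output equals $z_j$ for at most $3n$ indices, since these are the indices exposed by a call at $[n]$. That run is independent of $J$. Hence the output $Z$ of the run against $P$ satisfies
\[
\Pr[Z=z_J]\le3n(T+1)2^{-k}+2^{-n}\le4n(T+1)2^{-k}.
\]

Let $m$ be the number of feasible completions of $u$. For $j\ne J$, we have $\Pr[u\in C_j]\le2^{-k}+2^{-|B|}\le2^{1-k}$, so $\E m\le3$. By Cauchy--Schwarz,
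\[
\sum_z\min\bigl(Q_u(z),\pi_u(z)\bigr)\le\Bigl(m\sum_zQ_u(z)\pi_u(z)\Bigr)^{1/2}.
\]
Given the triples and $u$, the variables $Z$ and $z_J$ are independent, with laws $Q_u$ and $\pi_u$. A second application of Cauchy--Schwarz bounds the expected overlap by
\[
\bigl(3\Pr[Z=z_J]\bigr)^{1/2}\le5\sqrt{n(T+1)}\,2^{-d/4}.
\]
In each of the two constructions, some realization of the model does no better than the average.
\end{proof}

Constant average overlap therefore costs at least $\Omega(2^d/|\cF|)-1$ calls and at least $\Omega(2^{d/2}/n)-1$ calls. Together with Theorem~\ref{thm:upper}, this gives a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Fix arbitrary sequences $\cF_n$ and $B_n$. Polynomially many calls achieve inverse-polynomial overlap on every context of every binary model if and only if $d^+=O(\log n)$. They achieve inverse-polynomial average overlap on every binary model if and only if $d=O(\log n)$. In both positive cases, exact sampling is possible at polynomial expected cost.
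\end{corollary}

\begin{remark}\label{rem:large}
When $q\ge n$ is a prime power, the typical cost is $\Theta(q^d)$ for every family with $d\ge1$. Work over $\F_q$, take $k=\kappa=d$, and let $G$ and $H^{\top}$ be Vandermonde matrices. Any $d$ rows are independent, so the first part of the proof bounds the average overlap by $(T+1)q^{-d}$.
\end{remark}

\section{Succinct models and arbitrary contexts}

We now let the generator read the description of the model and of its conditioner. The construction must then supply an efficient algorithm for every available mask.

\begin{theorem}\label{thm:sat}
Fix $0<\gamma\le1$. Let $\varphi$ be a CNF formula on $k\ge2/\gamma$ variables, and let $B$ be a nonempty mask with $|B^c|\ge D=\lceil(1+\gamma)k\rceil$. In randomized polynomial time one can construct, with probability at least $2/3$, a binary model and a conditioner such that:
\begin{enumerate}[label=(\roman*)]
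\item the model is tractable on all masks except those $A\supseteq B$ with $|A\setminus B|<D$;
\item every odd context at $B$ has probability $2^{1-|B|-k}\,\#\mathrm{SAT}(\varphi)$, and each of its feasible completions yields a satisfying assignment.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the two-code model in which $\kappa=1$, $f=\varphi$, the single row of $H$ consists of ones, and $G$ is random. By Lemma~\ref{lem:spread}, $G$ is $\gamma$-spread with probability at least $2/3$. If $B\not\subseteq A$, then $\rho=0$. If $|A\setminus B|\ge D$, then $\sigma<r$. Lemma~\ref{lem:calls} gives (i). For an odd context at $B$, we have $U=\F_2^k$, $V=\{1\}$ and $\rho=1$, so \eqref{eq:marginal} gives the stated probability. A feasible completion is $Ga$ with $\varphi(a)=1$, and $G$ is injective.
\end{proof}

\begin{corollary}
Suppose that $B_n$ is computable in polynomial time and that $d^+(B_n,\cF_n)\ge n^\delta$ for some $\delta>0$. Over binary models tractable on $\cF_n$, finding a feasible completion at $B_n$ is NP-hard and computing the marginal is \#P-hard, under randomized reductions.
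\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sat} with $\gamma=1$ and $n^\delta\ge2k$. No member of $\cF_n$ is among the excluded masks.
\end{proof}

\begin{remark}
The randomized strong exponential time hypothesis states that there is no $\delta>0$ such that $w$-SAT on $k$ variables is solvable in randomized time $O(2^{(1-\delta)k})$ for every $w$ \cite{impagliazzo-paturi}. Under it, no general inpainting algorithm runs in time $2^{(1-\delta)d^+}$ times a polynomial in the size and running time of the conditioner. Indeed, Theorem~\ref{thm:sat} with $\gamma=\delta$ and $n=O(k)$ would solve SAT in time $2^{(1-\delta^2)k}$ times a polynomial.
\end{remark}

\section{Succinct models and typical contexts}

\begin{theorem}\label{thm:typical}
Let $d=d(B,\cF)$.
\begin{enumerate}[label=(\roman*)]
\item If $f:\F_2^k\to\F_2^k$ has a polynomial-size circuit and $1\le k\le d-\log_2|\cF|$, some two-code model for $f$ is tractable on $\cF$.
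\item If $f:\F_2^k\to\F_2^\kappa$ has degree at most two and $2\le k,\kappa\le d/2$, some two-code model for $f$ is tractable on the family of all masks $A$ with $\dist(A,B)\ge d$.
\end{enumerate}
In both cases, a generator with average overlap $\omega$ at $B$ gives, with polynomial overhead, a procedure whose output on $f(a)$ has overlap at least $\omega$ with the uniform law on $f^{-1}(f(a))$, on average over uniform $a$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:calls} and~\ref{lem:small}. For (ii), let $G$ and $H^{\top}$ be $1$-spread. If $|A\setminus B|\ge d$, then $\sigma<r$ and Lemma~\ref{lem:calls}(ii) applies. If $|B\setminus A|\ge d$, then $\rho<r$ and Lemma~\ref{lem:calls}(iii) applies.

Given $s=f(a)$, draw $u$ uniformly among the solutions of $Hu=s$. This is a typical context. Run the generator on $u$, and solve $Ga'=z$ for its output $z$.
\end{proof}

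\begin{corollary}\label{cor:owf}
Assume that one-way functions secure against polynomial-size circuits exist. Let $\cF_n$ have polynomial size and let $d(B_n,\cF_n)\ge n^\delta$. There is a fixed sequence of binary models, tractable on $\cF_n$, for which every polynomial-size generator has negligible average overlap at $B_n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:typical}(i) to a length-preserving one-way function on $\lfloor d/2\rfloor$ bits.
\end{proof}

The generator in this corollary may depend arbitrarily on the model. Unlimited training on the mask $B_n$ therefore does not help.

To handle all distant masks at once, we use learning parity with noise \cite{bfkl}. The input is $(M,Mw+e)$, where $M\in\F_2^{64m\times m}$ and $w\in\F_2^m$ are uniform and the bits of $e$ are independent with mean $1/4$. The \emph{LPN assumption} states that polynomial-size circuits recover $w$ with negligible probability. Its \emph{exponential form} states that, for some $\delta>0$ and all large $m$, circuits of size $2^{\delta m}$ succeed with probability below $2^{-\delta m}$.

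\begin{corollary}\label{cor:lpn}
Let $d\le|B|\le n-d$ and $m=\lfloor d/258\rfloor\ge1$. For each matrix $M$ there is a binary model $P_M$, tractable on all masks at distance at least $d$ from $B$, with the following property. A generator that receives the model and has average overlap $\omega$ at $B$, in expectation over $M$, solves LPN in dimension $m$ with probability at least $\omega-2^{2-m}$.
\end{corollary}

\begin{proof}
Put $\kappa=64m$ and define
\[
f(w,b,c)=Mw+b\circ c,\qquad b,c\in\F_2^{\kappa},
\]
where $\circ$ is the coordinatewise product. This map is quadratic and has $129m\le d/2$ input bits, so Theorem~\ref{thm:typical}(ii) applies. On a uniform input, its output $s$ has the law of $Mw+e$.

Call $w'$ \emph{close} if $s+Mw'$ has weight at most $3\kappa/8$. By Hoeffding's inequality, $w$ fails to be close with probability at most $e^{-2m}$. For each $w'\ne w$, the vector $s+Mw'$ is uniform, so $w'$ is close with probability at most $e^{-2m}$. Thus $w$ is the unique close vector except with probability $2^{1-m}$.

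Jointly with $(M,s)$, a uniform preimage of $s$ has the same law as the true input. Its first component is therefore also the unique close vector except with probability $2^{1-m}$. The procedure of Theorem~\ref{thm:typical} returns that vector with probability at least $\omega-2^{1-m}$, and returns $w$ with probability at least $\omega-2^{2-m}$.
\end{proof}

\begin{remark}
Assume exponential LPN, and assume that 3-SAT on $k$ variables needs circuits of size $2^{\Omega(k)}$. Theorem~\ref{thm:sat} and Corollary~\ref{cor:lpn} then give circuit lower bounds $2^{\Omega(d^+)}/\mathrm{poly}(n)$ and $2^{\Omega(d)}/\mathrm{poly}(n)$. Both thresholds of Corollary~\ref{cor:dichotomy} thus remain valid for polynomial-size generators that inspect the model.
\end{remark}

\section{Tractable and intractable masks}

So far each model was built for one requested mask. One might still expect the hard masks of a single model to be related in some structured way. Theorem~\ref{thm:upper} gives one relation: a mask is tractable if adding $O(\log n)$ positions makes it tractable. We now show that, apart from very small masks, there is essentially no other.

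\begin{theorem}\label{thm:pattern}
Let $k\ge2$. Let $\cH$ be any family of masks recognized by a polynomial-size circuit, with $8k^3\le|B|\le n-2k$ for all $B\in\cH$. There is a single model over six tokens such that:
\begin{enumerate}[label=(\roman*)]
\item it is tractable on the family of all masks $A$ that contain no $B\in\cH$ with $|A\setminus B|<2k$;
\item for every $B\in\cH$ and every 3-CNF formula $\varphi$ on $k$ variables, one can efficiently compute a context at $B$, of positive probability, whose marginal determines $\#\mathrm{SAT}(\varphi)$. If $\varphi$ is satisfiable, a conditional sample yields a satisfying assignment in polynomial time with probability at least $1-2^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are two \emph{plain} tokens, $0$ and $1$, and four \emph{marked} tokens, each consisting of a sign and a payload bit. Fix a $1$-spread matrix $G\in\F_2^{n\times k}$ and put $\lambda=2^{-3n}$. The model generates a sequence as follows.
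\begin{enumerate}[label=(\alph*)]
\item It marks each position independently with probability $\lambda$. Let $S$ be the marked set.
\item It draws the payload bits uniformly. If $S\in\cH$, the first $8k^3$ of them specify which clauses occur in a 3-CNF formula $\varphi$.
\item It draws $a\in\F_2^k$ uniformly and writes $(Ga)_i$ at each position $i\notin S$.
\item It draws the signs uniformly, subject to their product being $(-1)^{\varphi(a)}$ if $S\in\cH$.
\end{enumerate}

Although $\cH$ may be exponentially large, at most one of its members affects any given marginal. Fix a mask $A$ and a context $u$. Let $S_0$ be the set of positions marked in $u$, let $U$ be the set of $a$ consistent with the plain tokens of $u$, and let $\nu=(1-\lambda)^{n-|A|}$. If some position outside $A$ is marked, summing over its sign removes the constraint in (d). The signs on $S_0$ are then uniform and independent of $a$ and the payloads. Otherwise $S=S_0$. It follows that
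\begin{equation}\label{eq:pattern}
P(x_A=u)=(\lambda/4)^{|S_0|}(1-\lambda)^{|A\setminus S_0|}\,2^{-k}\bigl[(1-\nu)|U|+\nu Z\bigr].
\end{equation}
Here $Z=|U|$ if $S_0\notin\cH$. If $S_0\in\cH$, then $Z$ is twice the number of $a\in U$ for which $(-1)^{\varphi(a)}$ equals the product of the signs in $u$.

Let $A$ be as in (i). If $S_0\in\cH$, then $|A\setminus S_0|\ge2k$, so $|U|\le2^r$ and $Z$ is computable by enumeration. In all other respects \eqref{eq:pattern} only requires linear algebra. To sample, choose between $S\ne S_0$ and $S=S_0$ with weights $(1-\nu)|U|$ and $\nu Z$. In the first case, draw the remaining marks conditioned on there being at least one, draw their payloads and $a\in U$ uniformly, and complete the signs according to (d). In the second case, draw $a$ uniformly among the values counted by $Z$. In both cases, fill the plain positions from $Ga$. This proves (i).

For (ii), mark every position of $B$, write $\varphi$ in the payloads, and choose signs with product $-1$. Then $U=\F_2^k$, and \eqref{eq:pattern} becomes
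\[
(\lambda/4)^{|B|}\bigl[(1-\nu)+2\nu\,2^{-k}\,\#\mathrm{SAT}(\varphi)\bigr].
\]
This is positive and determines the count. If $\varphi$ is satisfiable, the conditional probability that $S\ne B$ is at most $n\lambda2^k\le2^{-n}$, because $1-\nu\le n\lambda\le1/2$. When $S=B$, the completion is $(Ga)_{B^c}$ for a satisfying $a$. Since $|B^c|\ge2k$, at most $2^r$ assignments are consistent with it, and all of them can be tested.
\end{proof}

\begin{corollary}
Fix $\delta>0$. Let $\cF_n$ be arbitrary and let $\cH_n$ be recognized by polynomial-size circuits, with $|B|\ge n^\delta$ and $d^+(B,\cF_n)\ge n^\delta$ for every $B\in\cH_n$. There is a sequence of models over six tokens that is tractable on $\cF_n$ and has the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no sequence $B_n\in\cH_n$ admits polynomial-size generators with inverse-polynomial overlap on every context.
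\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pattern} with $k=\lfloor n^{\delta/4}\rfloor$. Repeating such a generator and checking its outputs would give randomized polynomial-size circuits for 3-SAT. Their random bits can be fixed after amplification.
\end{proof}

\section{Gaps, orders, and random masks}

We now apply these results to the families used in practice. A \emph{gap} of a mask is a maximal interval of free positions. In each corollary below, a distance $\Omega(n)$ means that inpainting typical contexts needs $2^{\Omega(n)}$ calls, by Theorem~\ref{thm:query-typical}. It also means that the task is hard for succinct models under LPN, by Corollary~\ref{cor:lpn}.

\begin{corollary}
The mask that frees the middle third is at distance at least $\lfloor n/3\rfloor$ from all prefixes and suffixes. For every $g$, some mask with $g+1$ gaps is at distance at least $\lfloor n/(2g+1)\rfloor$ from all masks with at most $g$ gaps.
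\end{corollary}

\begin{proof}
Let $B$ consist of blocks of length at least $\ell$ that are alternately given and free. If $\dist(A,B)<\ell$, then $A$ has a given position in each given block and a free position in each free block. With three blocks and the middle one free, $A$ is neither a prefix nor a suffix. With $2g+1$ blocks and the first one free, $A$ has at least $g+1$ gaps.
\end{proof}

\begin{corollary}
Let $\cF$ be the family of prefixes of $N$ orders.
\begin{enumerate}[label=(\roman*)]
\item If $N\le2^{n/2}$, all but a fraction $2^{-\Omega(n)}$ of the masks are at distance greater than $n/20$ from $\cF$.
\item For fixed $g\ge1$ and an integer $1\le D\le n/(6g)$, the least $N$ for which every mask with at most $g$ gaps can be within distance $D$ of $\cF$ is $\Theta\bigl((n/D)^{2g-1}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A mask within distance $n/20$ of a given prefix differs from it in at most $n/10$ positions. There are at most $2^{0.47n}$ such masks and at most $N(n+1)$ prefixes, which proves (i).

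For the upper bound in (ii), round the $2g$ endpoints of the gaps down to multiples of $\max(1,\lfloor D/(2g)\rfloor)$. This changes at most $D$ positions. Once the first $2g-1$ endpoints are fixed, varying the last one gives a nested family of masks, and these are prefixes of one order.

For the lower bound, consider the masks whose $2g$ endpoints are distinct multiples of $3D$. There are $\Omega((n/D)^{2g})$ of them, with $O(n/D)$ different sizes, so $\Omega((n/D)^{2g-1})$ have the same size. Any two of these satisfy $|B\setminus B'|\ge3D$. If $A\subseteq A'$ were within distance $D$ of $B$ and $B'$ respectively, we would have
\[
|B\setminus B'|\le|B\setminus A|+|A'\setminus B'|\le2D.
\]
Each order therefore serves at most one of them.
\end{proof}

\begin{corollary}\label{cor:anyorder}
Let $|B|=\lfloor n/2\rfloor$. Under LPN, there are binary models with an efficient any-order predictor that is exact along all but a fraction $2^{-n/2}$ of the orders, and over which every polynomial-size generator has negligible average overlap at $B$.
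\end{corollary}

\begin{proof}
Take the models $P_M$ of Corollary~\ref{cor:lpn} with $d=\lfloor n/50\rfloor$. For large $n$, at most $2^{n/4}$ masks $A$ satisfy $\dist(A,B)<d$. Each is a prefix of a uniform order with probability $\binom{n}{|A|}^{-1}\le2^{-0.99n}$. Along an order that avoids these masks, the next-token probabilities are ratios of tractable marginals.
\end{proof}

The opposite situation also occurs: many orders can be easy while almost every mask is hard, all in one model and on typical contexts.

\begin{theorem}\label{thm:almost-all}
Assume that one-way functions secure against polynomial-size circuits exist, and fix $\delta>0$. For any $N\le n^{1-\delta}$ orders, there is a binary model that is tractable on their prefixes and has the following property. At all but a fraction $2^{-n^{\Omega(1)}}$ of the masks, every polynomial-size generator has negligible average overlap.
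\end{theorem}

\begin{proof}
Let $f$ be a length-preserving one-way function on $k=\lfloor n^{\delta/3}\rfloor$ bits. For $j=1,\dots,N$, let $T_j$ consist of the first $k^2$ positions of the $j$th order outside $T_1\cup\dots\cup T_{j-1}$. Let $T_0$ consist of $k^2$ further positions. Split each of these sets into $k$ groups of size $k$.

The model draws $a\in\F_2^k$ uniformly. For $j\ge1$, it fills the $i$th group of $T_j$ with fresh uniform bits whose sum is $a_i$. It fills the $i$th group of $T_0$ with copies of $f(a)_i$, and all remaining positions with zeros.

A prefix of the $j$th order either avoids $T_0$ or contains $T_j$. In the first case its tokens are linear functions of uniform bits. In the second case they determine $a$. Either way, a call is answered by linear algebra and one evaluation of $f$.

For all but a fraction $(N+1)k2^{-k}$ of the masks, each group of $T_1,\dots,T_N$ has a free position and each group of $T_0$ has a given position. A typical context then consists of copies of $f(a)$, zeros, and independent uniform bits, so it can be generated from $f(a)$ alone. Any feasible completion reveals a preimage of $f(a)$.
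\end{proof}

\section{Discussion}

The lower bounds cover every way of combining the available models, including alternating infilling, Gibbs sweeps, reranking, and particle methods. They hold even when those models are perfect and mutually consistent. The bias that appears on a new mask therefore need not come from training error. Corollary~\ref{cor:anyorder} adds that it can be invisible to validation on random orders.

The results also locate the role of bounded state. If a distribution is a hidden Markov model of polynomial size in even one order, dynamic programming makes every mask tractable. Without such structure, exactness on any collection of masks, however large, gives no general guarantee at a distant one. A guarantee for a new mask has to come from a property of the distribution.

The hard models are synthetic, and we make no claim that text or music resembles them. Two mathematical questions remain open. For small vocabularies and very large families, our bounds leave the typical-context exponent between $d/2$ and $d$. Also, the hard contexts of Theorem~\ref{thm:pattern} are extremely rare. Corollary~\ref{cor:lpn} and Theorem~\ref{thm:almost-all} realize two opposite patterns on typical contexts, but we do not know whether a single model can realize all patterns in that regime.

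\section{Conclusion}

Exact inpainting transfers efficiently from one family of masks to another mask precisely when the distance between them is logarithmic. The relevant distance is one-sided for arbitrary contexts and two-sided for typical ones. Beyond that range the cost grows exponentially, unconditionally for black-box models and under standard assumptions for succinct ones. Within one model, easy and hard masks can form essentially any pattern that enumeration permits. Training further autoregressive or infilling models removes the conditioning obstacle on the masks they cover and on their immediate neighbors, and in general nowhere else.

\end{document}
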